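# Hyperbolicity of higher-rank semimodular cones without two-dimensional faces, with applications to convex conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral bundle method over a symmetric cone keeps its subproblems small because adjoining an extreme ray to a face raises the rank of the face by at most one. We ask which other cones have this covering property. For proper cones of rank at least three without two-dimensional faces, we show that it holds if and only if the cone is a rank-one generated hyperbolicity cone. We assume no smoothness, algebraicity or symmetry, and nothing about the dual cone: the hyperbolic polynomial is constructed from the faces. Neither restriction can be dropped. Finally, we deduce that every face of such a cone has a logarithmic determinant barrier with the optimal parameter.

## 1. Introduction

Throughout, $\mathbb K$ is a proper (closed, convex, pointed and solid) cone in a Euclidean space $\mathbb E$ of dimension $N$. We write $F\vee G$ for the smallest face containing $F$ and $G$. The *rank* $rk(F)$ of a face is the largest number of strict inclusions in a chain of faces from $\{0\}$ to $F$, and $r:=rk(\mathbb K)$. We study the following two assumptions.

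(**A1**) $rk(F\vee R)\le rk(F)+1$ for every face $F$ and every extreme ray $R$.

(**A2**) $r\ge3$, and no face of $\mathbb K$ has dimension two.

Assumption **A1** is the *covering property*. It says that the face lattice is upper semimodular. Its role in optimization is explained in Section 1.1, and earlier work is discussed in Section 1.2. Both assumptions hold for every simple symmetric cone of rank at least three.

### 1.1. Bundle methods for convex conic programming

Fix $e\in int(\mathbb K^*)$ and let $\mathcal W=\{w\in\mathbb K:\langle e,w\rangle=1\}$. Chua and Lin [8] solve convex programs over $\mathbb K$ by minimizing a function built from the support function of $\mathcal W$. Each iteration replaces $\mathcal W$ by a small subset. Their convergence theory allows a general cone, but they construct this subset only for symmetric cones.

Following Helmberg and Rendl [13], they take the convex hull of a face of small rank and one aggregate point. Their orthonormalization process [8, Algorithm 3.1 and Theorem 3.1] then adds a new extreme ray at the cost of one unit of rank. This is **A1**. To find how far the construction extends, one must therefore determine the cones that satisfy **A1**.

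### 1.2. Hyperbolicity and facial structure

A homogeneous polynomial $f$ is *hyperbolic* along $c$ if $f(c)>0$ and $t\mapsto f(w+tc)$ has only real roots for every $w$. Its *hyperbolicity cone* is the closure of the component of $\{f\ne0\}$ containing $c$. The cone is *rank-one generated* if exactly one of these roots is nonzero whenever $w$ generates an extreme ray.

Ito and Lourenço [15] introduced this class, which contains the symmetric cones and the spectrahedral cones studied by Hildebrand [14]. Its members satisfy **A1** by [15, Proposition 2.4]. We know of no earlier converse.

The closest results assume that the face lattice is *modular*, a condition studied by Barker [4]. Labardini-Fragoso, Neumann-Coto and Takane [16] treat irreducible modular cones of rank at least three. They show that such a cone has dimension 9, 15 or 27, or admits a face-preserving homeomorphism to a cone of Hermitian matrices. In rank three they also show that the proper faces are semialgebraic. These cones satisfy **A1** and **A2**. However, the arguments of [16] need any two rank-two faces of a rank-three face to meet, which fails under our assumptions (Example 3.1).

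Other characterizations assume a large symmetry group [5], or start from quadrics and an axiom on tangent spaces [9].

### 1.3. Contributions and organization

Our main result, Theorem 2.1, states that *under* **A2**, *the cone satisfies* **A1** *if and only if it is a rank-one generated hyperbolicity cone*. Thus a condition on inclusions between faces forces a determinant of degree $r$. In this class of cones, the property that keeps bundle subproblems small also supplies optimal barriers for solving them.

The proof adapts three devices from projective geometry to cones with no assumed regularity: the focal determinant of a family of flats [1], Terracini's lemma, and tangential projection [19]. The regularity is obtained from the Borsuk–Ulam theorem and a covering argument of Anderson and Klee [2].

Section 2 constructs the determinant, and Section 3 applies it to conic programming. Section 4 concludes. Two propositions on cones of rank three are proved in Appendix A.

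### 1.4. Notations and terminology

Let $X$ be the set of extreme points of $\mathcal W$. For $Y\subseteq X$, put $\hat Y=\{ty:t>0,\ y\in Y\}$. The rank of a point of $\mathbb K$ is the rank of the smallest face containing it. The *conjugate face* of a face or point $F$ is $F^\triangle=\mathbb K^*\cap F^\perp$.

An *oval* is a face of rank two. It is *minimal* if no oval has smaller dimension.

A *second-order cone* is a cone with an ellipsoidal base. If a nonzero quadratic form vanishes on the boundary of a proper cone, then the cone is a second-order cone.

We use the basic dimension theory of semialgebraic sets [7]. In an irreducible algebraic set, *generic* means outside a proper algebraic subset.

## 2. The determinant and its construction

Until Theorem 2.1, we assume **A1** and **A2**.

### 2.1. Faces and ranks

Every face is generated by extreme rays, so **A1** makes the face lattice geometric [6]. Hence $X$ carries a matroid of rank $r$ whose flats are the sets $F\cap X$. We call $x_1,\dots,x_k\in X$ *independent* if their join has rank $k$. By **A2**, every oval meets $X$ in a topological sphere of positive dimension.

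The arguments for (2) and (4) below are close to [16, Lemmas 2 and 6].

**Lemma 2.1.**

1. *Every face is exposed. A point of rank $k$ is a positive combination of $k$ independent points of $X$.*
2. *The rank is lower semicontinuous on $\mathbb K$. In particular, $X$ is compact.*
3. *No proper face contains a nonempty open subset of $X$. For $k\le r$, the independent $k$-tuples are open and dense in $X^k$.*
4. *Distinct ovals $L,M$ satisfy $span(L)\cap span(M)=span(L\cap M)$.*
5. *Let $w_i\to w$ be points of rank two in $\mathcal W$, generating ovals $L_i$ and $L$. Then $\dim L_i\le\dim L$ for large $i$. If equality holds, then $L_i\cap\mathcal W\to L\cap\mathcal W$ in the Hausdorff metric.*

*Proof.* (1) Maximal proper faces are exposed, and in a geometric lattice every proper face is an intersection of them. Given a point of rank $k$, subtract the largest possible multiple of an extreme point of its face. The remainder has rank $k-1$, and we use induction.

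(2) If $w$ has rank $k$, choose a sum $y$ of $r-k$ points of $X$ with $w+y\in int(\mathbb K)$. Then $w'+y\in int(\mathbb K)$ for $w'\in\mathbb K$ near $w$, so $rk(w')\ge k$.

(3) Let $x\in F\cap X$ and $y\in X\setminus F$. The oval $x\vee y$ has extreme points arbitrarily near $x$, and $x$ is its only extreme point in $F$. This gives the first assertion and the density. Openness follows from (2).

(4) Suppose that $z$ lies in both spans but not in $\pm\mathbb K$. A line with direction $z$ through $ri(L)$ meets $L$ in a bounded segment. Hence $z=a-b$, where $a,b$ generate distinct extreme rays of $L$. Likewise $z=a'-b'$ in $M$. The face generated by $a+b'=a'+b$ has rank at most two and contains both ovals, a contradiction.

(5) By (2), the sets $L_i\cap\mathcal W$ contain relative balls of a fixed radius about $w_i$. Along a subsequence of constant dimension, any Hausdorff limit $B$ therefore has that dimension, and $w\in ri(B)$. Thus $B\subseteq L$. The relative boundary of $B$ lies in $X$, so $B=L\cap\mathcal W$ when the dimensions agree. $\square$

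### 2.2. Minimal ovals

By Lemma 2.1(5), the pairs generating a minimal oval form an open subset of $X^2$, on which the oval varies continuously. Hence the set $X_0$ of points of $X$ lying on minimal ovals is open and nonempty.

**Proposition 2.1.** *If $r=3$, every minimal oval is a second-order cone.*

The proof is in Appendix A.

Our goal is Proposition 2.5, which we prove by induction on $r$. Faces of rank at least three inherit **A1** and **A2**. For $r\ge4$, the induction hypothesis therefore gives the following.

(**I**) Every oval is a second-order cone. If $G\subset H$ are faces of ranks $r-2$ and $r-1$, then the functionals on $span(H)$ that are nonnegative on $H$ and zero on $G$ form a ray.

For $r=3$, Proposition 2.1 gives both assertions for minimal ovals. So minimal ovals are second-order cones in every case.

Let $L$ be a second-order oval and $a\in L\cap X$. Write $T_aL\subseteq e^\perp$ for the tangent space at $a$ of the ellipsoid $L\cap\mathcal W$, and $a^*$ for the antipode of $a$. The stereographic map

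$$(2.1)\qquad v\in T_aL\ \longmapsto\ \frac{a+v+|v|^2a^*}{1+|v|^2}$$

is a bijection onto $(L\cap X)\setminus\{a^*\}$. Here $|\cdot|$ is half the norm defined by the ellipsoid.

Call $(a,y)$ a *regular pair* if $a\vee y$ is a minimal oval and $y\ne a^*$. This condition is symmetric and open. Let $v(a,y)$ be the preimage of $y$ under (2.1), and let $\gamma_{a,y}(t)$ be the image of $tv(a,y)$. These maps are continuous, and locally uniformly

$$(2.2)\qquad \gamma_{a,y}(t)=a+tv(a,y)+O(t^2).$$

For fixed $a$, the point $y$ is determined by $\gamma_{a,y}(t)$ for any given $t\neq0$. By Lemma 2.1(4), it is also determined by $v(a,y)$.

For $x\in X_0$, let $T_x$ be the span of the spaces $T_xL$ over all minimal ovals $L\ni x$. Put $\hat T_x=T_x+\mathbb Rx$. Clearly $\hat T_x\perp x^\triangle$.

**Proposition 2.2.** *If $r=3$ and $x\in X_0$, then $\hat T_x=(x^\triangle)^\perp$.*

This is also proved in Appendix A.

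### 2.3. Regularity of the set of extreme points

**Proposition 2.3.** *There is an open dense subset $X_1$ of $X_0$ near each point of which $X$ is a $C^{1,1}$ manifold with tangent spaces $T_x$.*

*Proof.* Since minimal ovals vary continuously, $T_x$ is lower semicontinuous. On an open dense subset of $X_0$ it thus has locally constant dimension and is continuous. We first show that a dense set of points $p$ in this subset have the following property:

$(*)$ if $a_i\ne a_i'$ tend to $p$ in $X$ and $(a_i'-a_i)/\|a_i'-a_i\|\to\tau$, then $\tau\in T_p$.

Suppose that $r=3$. The intersection of $x^\triangle$ with a fixed base of $\mathbb K^*$ is upper semicontinuous in $x\in X$. By Fort's theorem [11], it is continuous on a residual set. Take $p$ in this set and $\phi\in p^\triangle$. There are $\phi_i\in a_i^\triangle$ and $\phi_i'\in(a_i')^\triangle$ tending to $\phi$, and

$$\langle\phi_i,a_i'-a_i\rangle\ge0\ge\langle\phi_i',a_i'-a_i\rangle .$$

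So $\langle\phi,\tau\rangle=0$, and Proposition 2.2 gives $(*)$.

Suppose that $r\ge4$. Any oval $M$ through $x\in X_0$ lies in a rank-three face together with a minimal oval through $x$. Applying Proposition 2.2 in that face gives $T_xM\subseteq T_x$. By (**I**), some ellipse in $X$ passes through $a_i$ and $a_i'$. A limit of these ellipses is a point or an ellipse, because $X$ is closed and contains no segment. Hence the shorter arc from $a_i$ to $a_i'$ shrinks to $p$. This arc has a tangent parallel to its chord, and $(*)$ follows from the continuity of $T_x$.

Now let $P$ be the orthogonal projection onto $T_p$. By $(*)$, $P$ is injective on a compact neighborhood $O$ of $p$ in $X$. We may assume that $P:T_a\to T_p$ is bijective for all $a\in O$.

We claim that $Pp$ is interior to $P(O)$. Otherwise, take $z\in T_p\setminus P(O)$ close to $Pp$, and $a\in O$ with $Pa$ nearest to $z$. Then $a$ is close to $p$. Moving along the minimal ovals through $a$ shows that $z-Pa\perp P(T_a)=T_p$, which is absurd. Thus, near $p$, the set $X$ is the graph of a continuous map $\Phi$ over an open subset of $T_p$.

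Choose a regular pair $(p,y_0)$ within this chart. Near $(p,y_0,0)$, consider

$$(a,y,t)\longmapsto\big(a,\ t^{-1}P(\gamma_{a,y}(t)-a),\ t\big),$$

with middle entry $Pv(a,y)$ at $t=0$. This is a continuous injection between manifolds of equal dimension, so it is open.

Let $\ell_a$ be the affine map with graph $a+T_a$. By openness and (2.2), there is a ball $\Gamma\subset T_p$ such that $\Phi-\ell_a=O(t^2)$ on $Pa+t\Gamma$, uniformly for $a$ near $p$ and small $t$.

Let $\delta=\|Pa-Pa'\|$, and take $t$ to be a large constant times $\delta$. Then $Pa+t\Gamma$ and $Pa'+t\Gamma$ share a ball of radius $\delta$ within distance $O(\delta)$ of $Pa'$. On this ball $\ell_a-\ell_{a'}=O(\delta^2)$. So its linear part is $O(\delta)$ and its value at $Pa'$ is $O(\delta^2)$. Hence $\Phi$ is $C^{1,1}$ with the stated tangent spaces. $\square$

We record two consequences. If $(p,y)$ is a regular pair in $X_1$, the continuous injections $v(p,\cdot)$ and $v(y,\cdot)$ show that $\dim T_p=\dim T_y$. By invariance of domain,

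$$(2.3)\qquad v(p,\cdot)\text{ maps a neighborhood of }y\text{ homeomorphically onto an open subset of }T_p .$$

Next, by Rademacher's theorem, the local graph has a second-order expansion at every point $p$ of a dense set $X_2\subseteq X_1$. Thus there is a quadratic map $q_p:T_p\to\mathbb E$ such that the points of $X$ near $p$ are

$$(2.4)\qquad p+v+q_p(v)+o(\|v\|^2),\qquad v\in T_p .$$

Let $L\ni p$ be a second-order oval. Comparing (2.1) with (2.4) gives $q_p(v)\equiv|v|^2p^*$ modulo $\hat T_p$ for $v\in T_pL$. Therefore

$$(2.5)\qquad y\in\mathbb R_{>0}\,q_p(v)+\hat T_p\quad\text{for all }y\in L\setminus\mathbb R_+p\text{ and }0\ne v\in T_pL .$$

### 2.4. Transversal tuples

Any $x_1,\dots,x_{r-1}\in X_1$ lie in a proper face, so $\dim\sum_i\hat T_{x_i}\le N-1$. Call the tuple *transversal* if it is independent and equality holds. This is an open condition.

**Lemma 2.2.** *The set $X_1$ spans $\mathbb E$. Transversal tuples are dense among the tuples in $X_1^{r-1}$ for which $(x_1,x_{r-1})$ is regular.*

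*Proof.* Case 1: $r=3$. By Lemma 2.1(5), addition $\hat X\times\hat X\to\partial\mathbb K$ is open at regular pairs. On any open set of regular pairs in $\hat X_1^2$ where its differential has constant rank, that rank must be $N-1$. This proves the density.

The span of $X_1$ contains $X_0$, and hence an open piece of $\partial\mathbb K$. If it were a proper subspace, it would be a supporting hyperplane. This contradicts Lemma 2.1(3).

Case 2: $r\ge4$. Let $\mathcal X$ be the Zariski closure of $\hat X$. Some point of $X$ lies on only one component of $\mathcal X$, and it is joined to every other point of $X$ by an ellipse in $X$. Hence $\mathcal X$ is irreducible. We claim that $\hat X_1$ has dimension $\dim\mathcal X$ everywhere.

For $p\in X_2$, let $\mathcal Y_p$ be the Zariski closure of $q_p(T_p)+\hat T_p$. By (**I**) and (2.5), $\mathcal X\subseteq\mathcal Y_p$.

Let $R_p$ be the set of $x\in X_1$ for which $(p,x)$ is regular. If $O\subseteq R_p$ is open and nonempty, then (2.3) and (2.5) show that $\hat O+\hat T_p$ contains a semialgebraic set of dimension $\dim\mathcal Y_p$. By the constant rank theorem, all $x$ in an open dense subset of $R_p$ therefore satisfy

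$$(2.6)\qquad x\text{ is a smooth point of }\mathcal Y_p\text{, with tangent space }\hat T_x+\hat T_p .$$

Let $p$ run through a countable dense subset of $X_2$. By Baire's theorem, a dense set of points $x\in X_1$ satisfy (2.6) for every such $p$ that forms a regular pair with $x$.

Fix such an $x$, and let $w$ be in the Zariski tangent space of $\mathcal X$ at $x$. Choose a nonempty open set $O\subseteq X_1$ of points $p$ for which $(x,p)$ is regular and $\dim(\hat T_x+\hat T_p)$ is constant. By (2.6) and continuity, $w\in\hat T_x+\hat T_p$ for all $p\in O$.

Modulo $\hat T_x$, the set $\hat O$ maps locally onto a $C^1$ manifold to which $w$ is everywhere tangent. So for $p\in O$ and small $t$, there is $p_t\in\hat X$ with $p_t\equiv p+tw$. A functional exposing $x\vee p$ vanishes on $\hat T_x+\hat T_p$, and hence at $p_t$. Thus $p_t\in x\vee p$, which gives $w\in\mathbb Rp+\hat T_x$.

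The same holds for a point $p'\in O$ outside $x\vee p$. Applying that functional to $w\in\mathbb Rp'+\hat T_x$ gives $w\in\hat T_x$. So $\dim\mathcal X\le\dim\hat T_x$, and the claim follows.

Every nonempty open subset of $\hat X_1$ is therefore Zariski dense in $\mathcal X$. In particular, $X_1$ spans $\mathbb E$. The image of addition $\mathcal X^{r-1}\to\mathbb E$ contains $\partial\mathbb K$, so its generic rank is at least $N-1$. With Lemma 2.1(3), this proves the density. $\square$

### 2.5. Conjugate faces in corank two

**Proposition 2.4.** *Let $(p_1,\dots,p_{r-2},x)$ be transversal, with $p_1\in X_2$ and $(p_1,x)$ regular. Put $G=p_1\vee\dots\vee p_{r-2}$. Then $G^\triangle$ is a second-order cone of dimension at least three.*

*Proof.* Write $p=p_1$, $S=span(G^\triangle)$ and $m=\dim S$. Choose an oval $L$ with $G\vee L=\mathbb K$. Its extreme points generate with $G$ infinitely many distinct maximal faces, so $m\ge3$.

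For $\phi\in S$, define a symmetric operator $A_\phi$ on $T_p$ by $\langle A_\phi v,v\rangle=\langle\phi,q_p(v)\rangle$. By (2.4), it is positive semidefinite when $\phi\in G^\triangle$.

Let $v\in T_p$, and take points $x_t=p+tv+t^2q_p(v)+o(t^2)$ in $X$. By **A1**, the face $G\vee x_t$ is proper. So some unit vector in $G^\triangle$ is orthogonal to $x_t$. Letting $t\to0$ shows that

$$(2.7)\qquad\text{for every }v\in T_p\text{ there is a nonzero }\phi\in G^\triangle\text{ with }A_\phi v=0 .$$

Let $\pi$ be the orthogonal projection onto $S$. Choose a neighborhood $O$ of $x$ in $X_1$ on which the hypotheses persist and for which $\Gamma=v(p,O)$ is a ball. For $y\in O$, transversality shows that $(G\vee y)^\triangle$ contains a unique unit vector $\phi_y$, which is continuous in $y$. It also shows that $\pi$ has rank $m-1$ on $\hat O$.

By (2.5), $\pi(\hat O)$ lies in the image of the quadratic map $\pi q_p$. So this map has generic rank at least $m-1$. The orthogonal complement in $S$ of the image of its differential at $v$ is $\{\phi:A_\phi v=0\}$. With (2.7), we obtain a proper algebraic subset $B\subset T_p$ such that

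$$(2.8)\qquad\text{for }v\notin B,\ \ \{\phi\in S:A_\phi v=0\}\text{ is a line spanned by an element of }G^\triangle .$$

When $v=v(p,y)\notin B$, this line is $\mathbb R\phi_y$ by (2.5). Let $\Lambda$ be the union of these lines over $v\in\Gamma\setminus B$. It is semialgebraic, and its closure contains every $\mathbb R\phi_y$ with $y\in O$.

If $\phi_y=\phi_{y'}$, then $y$ and $y'$ lie in the same maximal face containing $G$. By (**I**), or by Proposition 2.1 when $r=3$, the vectors $\pi y$ and $\pi y'$ are then proportional. Hence $y\mapsto\phi_y$ is injective on a submanifold of $O$ of dimension $m-2$. It follows that $\dim\Lambda\ge m-1$.

Pass to the quotient of $T_p$ by the common kernel of all the $A_\phi$. There $A_\phi$ is positive definite for $\phi\in ri(G^\triangle)$. Fix such a point $\phi_0$. The polynomial $\det A_\phi$ is hyperbolic along $\phi_0$ and vanishes on $\Lambda$. So it has an irreducible factor $g$, also hyperbolic, whose zero set meets $\Lambda$ in dimension $m-1$.

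The factor $g$ is not linear. Indeed, each $\phi_y$ generates an extreme ray of $G^\triangle$ and $m\ge3$, so $\Lambda$ contains no open piece of a hyperplane.

On the part of $\{g=0\}$ where $A_\phi$ has maximal rank, the condition $\ker A_\phi\subseteq B$ is Zariski closed. It fails on $\Lambda$, and hence fails generically. By (2.8), a generic real zero of $g$ lies in $\pm G^\triangle$, necessarily in the relative boundary.

A generic line parallel to $\phi_0$ contains $\deg g$ distinct such zeros. But it meets each of the relative boundaries of $G^\triangle$ and $-G^\triangle$ exactly once. Thus $\deg g=2$, and $g$ vanishes on the relative boundary of $G^\triangle$. $\square$

For such a face $G$, the dual of $G^\triangle$ in $S$ is again a second-order cone. Pull its Lorentz form back by $\pi$ to a symmetric bilinear form $Q_G$ on $\mathbb E$. This form vanishes when one argument lies in $G$. For $y\in X\setminus G$, the point $\pi y$ is a nonzero boundary point of that dual cone. Hence

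$$(2.9)\qquad Q_G(y,y)=0\quad\text{and}\quad(G\vee y)^\triangle=\mathbb R_+Q_G(y,\cdot).$$

### 2.6. The mixed determinant

We now glue the forms $Q_G$ together.

**Proposition 2.5.** *There is a symmetric $r$-linear form $D$ on $\mathbb E$ that is positive on independent $r$-tuples in $X$ and zero on dependent ones. Moreover, every oval is a second-order cone, and $H^\triangle$ is a ray for every face $H$ of rank $r-1$.*

*Proof.* By Lemma 2.2, an open dense set of tuples in $X_1^{r-2}$ can be completed to a transversal tuple whose first and last entries form a regular pair. Since $X_1$ spans $\mathbb E$, we can choose a linear basis $p_1,\dots,p_N\in X_2$ of $\mathbb E$ with two properties:

- any $r$ of its members are independent;
- any $r-2$ of its members generate a face to which Proposition 2.4 applies.

For an $(r-2)$-set $I$ of indices, write $Q_I$ for the corresponding form. For an $(r-1)$-set $J$, the conjugate face of $\bigvee_{j\in J}p_j$ is a ray by (2.9). Let $\phi_J$ generate it.

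We seek positive numbers $d_K$, indexed by the $r$-sets, such that

$$(2.10)\qquad\frac{d_{J\cup a}}{d_{J\cup b}}=\frac{\langle\phi_J,p_a\rangle}{\langle\phi_J,p_b\rangle}\qquad(a,b\notin J).$$

These equations prescribe ratios along the edges of the hypersimplex, the convex hull of the indicator vectors of the $r$-sets. The cycles in the graph of a polytope are generated by its two-dimensional faces, and here these faces are triangles. So it suffices to check that the product around each triangle is one.

For a triangle $J\cup a,\ J\cup b,\ J\cup c$, this is immediate. The other triangles have vertices $I\cup\{a,b\},\ I\cup\{a,c\},\ I\cup\{b,c\}$. By (2.9), their product is

$$\frac{Q_I(p_a,p_b)}{Q_I(p_a,p_c)}\cdot\frac{Q_I(p_c,p_a)}{Q_I(p_c,p_b)}\cdot\frac{Q_I(p_b,p_c)}{Q_I(p_b,p_a)}=1 .$$

Define $D$ on tuples of basis vectors to be $d_K$ if the indices are distinct and form the set $K$, and zero otherwise. By (2.9) and (2.10), the ratio $d_{I\cup\{a,b\}}/Q_I(p_a,p_b)$ does not depend on $b$. By symmetry it does not depend on $a$ either. So $D((p_i)_{i\in I},\cdot,\cdot)$ is a multiple of $Q_I$. Multilinearity now gives

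$$(2.11)\qquad D(x,x,\cdot,\dots,\cdot)=0\qquad(x\in X).$$

Put $f(w)=D(w,\dots,w)$. For $x_1,\dots,x_r\in X$, (2.11) gives

$$(2.12)\qquad f(t_1x_1+\dots+t_rx_r)=r!\,t_1\cdots t_r\,D(x_1,\dots,x_r).$$

By Lemma 2.1(1), $f$ vanishes on $\partial\mathbb K$. Hence $D$ vanishes on dependent tuples.

Suppose that $D(x_1,\dots,x_r)>0$, and let $H$ be the face generated by $w=x_1+\dots+x_{r-1}$. Then $\nabla f(w)=r!\,D(x_1,\dots,x_{r-1},\cdot)$ is nonzero. So $\partial\mathbb K$ lies in a smooth hypersurface near $w$, and $H^\triangle=\mathbb R_+\nabla f(w)$. Consequently $D$ stays positive when $x_r$ is replaced by any point of $X\setminus H$. Any two bases of a matroid are connected by such exchanges. This proves the positivity of $D$ and the assertion on $H^\triangle$.

Finally, let $L$ be an oval, and choose $y_3,\dots,y_r\in X$ whose join with $L$ is $\mathbb K$. The quadratic form $D(w,w,y_3,\dots,y_r)$ is positive on $ri(L)$ and zero on the relative boundary. So $L$ is a second-order cone. $\square$

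This closes the induction on $r$.

### 2.7. Hyperbolicity

**Proposition 2.6.** *The polynomial $f$ is hyperbolic along every $c\in int(\mathbb K)$.*

*Proof.* Choose a transversal tuple $p_1,\dots,p_{r-1}$ in $X_2$, and put

$$f_j(w)=D(p_1,\dots,p_j,w,\dots,w),\qquad0\le j\le r-1 .$$

By Proposition 2.5, Lemma 2.1(1) and matroid augmentation, $f_j$ is positive on $int(\mathbb K)$.

Each $f_j$ is irreducible. Indeed, it is affine along every $x\in X$ by (2.11). If $f_j=g_1g_2$ with nonconstant factors, then translation by each $x\in X$ leaves one factor invariant. So $X$ lies in the union of two proper subspaces. This is impossible, because $X$ spans $\mathbb E$ and any two of its points lie on an ellipse in $X$.

We prove by downward induction that $f_j$ is hyperbolic along every $c\in int(\mathbb K)$. This is clear for the linear form $f_{r-1}$. Let $j\le r-2$, and write $g=f_{j+1}$, $p=p_{j+1}$ and $\ell=r-j$.

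Substituting (2.4) into (2.11) gives, for $\tau\in T_p$,

$$D(p,\tau,\dots)=0,\qquad D(\tau,\tau,\dots)=-2D(p,q_p(\tau),\dots).$$

These identities hold at every $p_i$. They show that $g$ is invariant under $\sum_{i\le j+1}\hat T_{p_i}$ and that $f_j$ is invariant under $\sum_{i\le j}\hat T_{p_i}$. They also give $D(\tau,\tau,\tau,\dots)=0$, and hence

$$(2.13)\qquad f_j(w+\tau)=f_j(w)+\langle\nabla f_j(w),\tau\rangle-\ell\langle\nabla g(w),q_p(\tau)\rangle .$$

We claim that, for a generic real zero $w$ of $g$, this quadratic function of $\tau\in T_p$ has a critical point at which it vanishes. Consider the points

$$w=w'+\tau_1+\dots+\tau_{j+1},\qquad w'=x_{j+2}+\dots+x_{r-1},$$

where $\tau_i\in\hat T_{p_i}$, and $x_i\in\hat X$ is near $p_i$. Since $w'$ has only $\ell-2$ summands, $g$, $f_j$ and $\nabla f_j$ all vanish at $w'$. Also $f_j(\cdot+tp)=f_j+t\ell g$. So $g(w)=0$, and the claimed property holds at $w$.

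By transversality, these points contain a piece of hypersurface, which is Zariski dense in $\{g=0\}$. A quadratic $\alpha+b^T\tau-\tau^TA\tau$ has the claimed property exactly when the linear system

$$2A\tau=b,\qquad b^T\tau=-2\alpha$$

is solvable. Solvability is the equality of two matrix ranks, and both ranks are generically constant on $\{g=0\}$. The claim follows.

For a generic zero $w$ of $g$, we thus have $f_j(w)=-\ell\langle\nabla g(w),q_p(\tau_0)\rangle$ for some $\tau_0\in T_p$.

By the induction hypothesis, $g$ is hyperbolic. So the multiplicity of the root $t=0$ of $g(w+tc)$ does not depend on $c\in int(\mathbb K)$ [18, Proposition 22]. Hence $\nabla g(w)\in\pm\mathbb K^*$. As $\langle\nabla g(w),p\rangle=0$, (2.4) shows that the form $\langle\nabla g(w),q_p(\cdot)\rangle$ is semidefinite with the same sign. Therefore

$$(2.14)\qquad f_j(w)\,\langle\nabla g(w),c\rangle\le0 .$$

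For generic $z$, the polynomial $g(z+tc)$ has $\ell-1$ simple real roots. At each of them (2.14) holds strictly, because $f_j$ and $g$ are coprime. Both polynomials have positive leading coefficient in $t$. So $f_j(z+tc)$ changes sign between consecutive roots of $g$, to the left of the first, and to the right of the last. It thus has $\ell$ real roots. By continuity this holds for every $z$. $\square$

We can now state the main result.

**Theorem 2.1.** *Let $\mathbb K$ be a proper cone of rank $r\ge3$ with no two-dimensional face. The following are equivalent.*

1. *$rk(F\vee R)\le rk(F)+1$ for every face $F$ and every extreme ray $R$.*
2. *$\mathbb K$ is a rank-one generated hyperbolicity cone.*

*In this case the hyperbolic polynomial can be taken irreducible of degree $r$, and every face of rank two is a second-order cone.*

*Proof.* Assume (1). The polynomial $f=f_0$ is irreducible and hyperbolic. It is positive on $int(\mathbb K)$ and zero on $\partial\mathbb K$, so $\mathbb K$ is its hyperbolicity cone. For $x\in X$, (2.11) gives

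$$f(x+tc)=t^{r-1}\big(tf(c)+rD(x,c,\dots,c)\big),$$

which has exactly one nonzero root. The assertion on rank-two faces is part of Proposition 2.5.

Assume (2). The number of nonzero roots is subadditive on $\mathbb K$, constant on the relative interior of each face, and strictly increasing along chains of faces [15, Proposition 2.4]. It equals one on extreme rays. So no face lies strictly between $F$ and $F\vee R$. The face lattice is therefore geometric, and (1) holds. $\square$

## 3. Application to convex conic programming

### 3.1. The model and its updating rule

The update of [8, Section 3.2] needs nothing beyond **A1**. Let the current model be

$$\widehat{\mathcal W}^k=conv\big((F_k\cap\mathcal W)\cup\{\bar w_k\}\big),$$

where $F_k$ is a face and $\bar w_k\in\mathcal W$. By Lemma 2.1(1), whose proof does not use **A2**, the solution of the subproblem can be written as

$$w^{k+1}=\sum_i\lambda_ic_i+\xi\bar w_k$$

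with independent $c_i\in F_k\cap X$.

Given a new point $w_{ap}^{k+1}\in X$, put $F_{k+1}=c_1\vee\dots\vee c_l\vee w_{ap}^{k+1}$. Let $\bar w_{k+1}$ be the normalized sum of the remaining terms, or $\bar w_k$ if that sum is zero. Then $rk(F_{k+1})\le l+1$. The new model contains both $w^{k+1}$ and $w_{ap}^{k+1}$, as Step 7 of [8, Algorithm 2.1] requires.

### 3.2. Barriers for the subproblems

Small rank is useful when the face has a barrier with a correspondingly small parameter. Under **A2**, this is automatic.

**Corollary 3.1.** *Assume* **A1** *and* **A2**. *Every face $F$ of rank $\rho\ge1$ is the hyperbolicity cone of a polynomial $f_F$ of degree $\rho$ on $span(F)$. The function $-\log f_F$ is a self-concordant barrier for $F$ with parameter $\rho$, and no self-concordant barrier for $F$ has a smaller parameter.*

*Proof.* Let $y$ be a sum of $r-\rho$ points of $X$ whose join with $F$ is $\mathbb K$. Put $f_F(w)=f(w+y)$ for $w\in span(F)$. By Proposition 2.5, the only surviving term in the expansion has $\rho$ arguments equal to $w$. So $f_F$ is homogeneous of degree $\rho$. It is positive on $ri(F)$ and zero on the relative boundary.

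For $c\in ri(F)$, we have $c+y\in int(\mathbb K)$ and

$$f(w+t(c+y))=t^{r-\rho}f_F(w+tc).$$

Hence $f_F$ is hyperbolic. Güler [12] proved that the negative logarithm of a hyperbolic polynomial is a self-concordant barrier whose parameter is the degree.

Finally, $\rho$ independent points of $F\cap X$ span a subspace that meets $ri(F)$ and intersects $F$ in an orthant. Every self-concordant barrier for this orthant has parameter at least $\rho$ [17, Proposition 2.3.6]. $\square$

*Example 3.1.* Let $J$ be an indefinite complex Hermitian matrix of order $r\ge3$, and let

$$\mathbb K_J=\{W\succeq0:tr(JW)=0\}$$

(see [14, Section 9]). A matrix of rank $\rho$ in $\mathbb K_J$ generates a face of dimension at least $\rho^2-1$. So $\mathbb K_J$ is rank-one generated and satisfies **A1** and **A2**.

It is not symmetric, since no simple symmetric cone of rank $r$ has dimension $r^2-1$. For $J=Diag(1,1,-1)$, its ovals correspond to the complex lines that cut the unit sphere of $\mathbb C^2$ in circles. Two such circles can be disjoint, so its face lattice is not modular.

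*Remark 3.1.* Neither part of **A2** can be dropped from Theorem 2.1. For irrational $p>1$, the cone $\{(t,z)\in\mathbb R\times\mathbb R^2:t\ge\|z\|_p\}$ has rank two, satisfies **A1** and has no two-dimensional face. It is not semialgebraic. Its direct sum with $\mathbb R_+^{r-2}$ satisfies **A1** and has rank $r$, and it is not semialgebraic either.

## 4. Conclusion

Among proper cones of rank at least three without two-dimensional faces, the rank-one update of the spectral bundle method is available exactly on the rank-one generated hyperbolicity cones. The facial condition alone produces their determinants and optimal barriers. We have not treated cones with two-dimensional faces, nor the cost of the update for a cone given only by an oracle.

## Appendix A. Proofs of Propositions 2.1 and 2.2

Let $r=3$, and let $L$ be a minimal oval, of dimension $k\ge3$. Put $s=N-k-1$. Applying Lemma 2.1(4) to $L$ and another oval through one of its points gives $s\ge1$.

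Choose affine coordinates $(z,u,h)\in\mathbb R^{k-1}\times\mathbb R^s\times\mathbb R$ on the affine hull of $\mathcal W$ such that:

- the origin is a given point of $ri(L\cap\mathcal W)$;
- the affine hull of $L\cap\mathcal W$ is $\{u=0,\ h=0\}$;
- the positive $h$-axis enters the interior of $\mathcal W$.

For small $u$, there is a unique boundary point $(0,u,h)$ near the origin. By Lemma 2.1, it generates a minimal oval $L_u$ that depends continuously on $u$. The set $L_u\cap\mathcal W$ is the graph of an affine map over a convex body $B_u\subset\mathbb R^{k-1}$. Let $j_u(z)$ be the $\mathbb R^s$-component of this map, so that $j_u(0)=u$.

For a unit vector $\theta\in\mathbb R^{k-1}$, let $z_\theta(u)$ be the boundary point of $B_u$ in direction $\theta$. Let $x_\theta(u)\in X$ be the point of $L_u$ above it.

Fix a small open ball $U$ about $0\in\mathbb R^s$, and put $Z^\pm=x_{\pm\theta}(U)$. If $a\in Z^+$ and $b\in Z^-$, the segment $[a,b]$ lies in the boundary of $\mathcal W$ and crosses $\{z=0\}$ near the origin. For $U$ small enough, independently of $\theta$, this gives

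$$(A.1)\qquad a=x_\theta(u)\ \text{ and }\ b=x_{-\theta}(u),\quad\text{where }(0,u,h)\text{ is the crossing point.}$$

Neither $Z^+$ nor $Z^-$ is a single point. Indeed, by Lemma 2.1(3) there are points of $X\setminus L$ arbitrarily near $x_\theta(0)$. Joining one to $x_{-\theta}(0)$ gives an oval $L_u$, with $u\in U$, that misses $x_\theta(0)$. Being connected, both sets are uncountable.

The slice $\mathcal W_\theta=\mathcal W\cap\{z\in\mathbb R\theta\}$ has dimension $s+2$ and meets the interior of $\mathcal W$. Let $\nu(a)$ be the dimension of its normal cone at $a$, taken within its affine hull.

**Lemma A.1.** *For $a\in Z^+$ and $b\in Z^-$, we have $\nu(a)+\nu(b)\ge s+4$.*

*Proof.* Fix a compact base of the normal cone at $a$, and a point $c_a$ in its relative interior. For $u\in U$, let $A(u)$ be the face of this base consisting of the vectors that are also normal at $x_{-\theta}(u)$. It is nonempty and upper semicontinuous in $u$.

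If $A(u)$ meets $A(u')$, then $a$, $x_{-\theta}(u)$ and $x_{-\theta}(u')$ lie in one oval. By (A.1), $x_{-\theta}(u)=x_{-\theta}(u')$. Since $Z^-$ is not a point, each $A(u)$ lies in the relative boundary of the base.

Define $c_b$ and $A'(u)$ in the same way from $b$ and $x_\theta(u)$. On $U\times(0,1)^2$, consider

$$(u,t,t')\longmapsto\big(c_a+t(A(u)-c_a)\big)\times\big(c_b+t'(A'(u)-c_b)\big).$$

This map is upper semicontinuous, with nonempty compact convex values in a space of dimension $m=\nu(a)+\nu(b)-2$. Its values are pairwise disjoint, since any point of a value determines $t$, $t'$ and $x_{\pm\theta}(u)$, and hence $u$.

Suppose that $m<s+2$, and restrict the map to a round $m$-sphere in its domain. By Cellina's approximate selection theorem [3], there are continuous maps whose graphs lie arbitrarily close to its graph. By the Borsuk–Ulam theorem, each of them identifies two antipodal points. In the limit, the values at two antipodal points intersect, a contradiction. $\square$

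*Proof of Proposition 2.1.* Put $m^\pm=s+2-\min_{Z^\pm}\nu$. By Lemma A.1, $m^++m^-\le s$.

For $a\in Z^+$, the outer normal cone with apex $a$ meets some rational affine subspace of dimension $m^+$. The nearest-point map onto $\mathcal W_\theta$ is Lipschitz and sends this cone to $a$. As in [2], $Z^+$ is therefore covered by the images of countably many Lipschitz maps $\alpha$ on $\mathbb R^{m^+}$. Likewise, $Z^-$ is covered by countably many Lipschitz maps $\beta$ on $\mathbb R^{m^-}$. Since both sets are uncountable, $m^\pm\ge1$.

Let $\Theta(y,y')$ be the $u$-coordinate at which $[\alpha(y),\beta(y')]$ crosses $\{z=0\}$. It is locally Lipschitz near $E=\alpha^{-1}(Z^+)\times\beta^{-1}(Z^-)$. The countably many sets $\Theta(E)$ cover $U$, so $m^++m^-=s$.

By the area formula, the points where $\Theta$ has no invertible differential have null image. The remaining points are covered by countably many Borel sets on which $\Theta$ is bi-Lipschitz [10, 3.2.2–3.2.3].

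By (A.1), almost all of $U$ is thus covered by countably many measurable sets on which $x_\theta=\alpha\circ\sigma$, with $\sigma$ a Lipschitz map into $\mathbb R^{m^+}$. Extend $\sigma$ to $\mathbb R^s$. Wherever $\sigma$ and $\alpha\circ\sigma$ are differentiable, $\ker d\sigma\subseteq\ker d(\alpha\circ\sigma)$, because $\alpha$ is Lipschitz. The same reasoning applies to $x_{-\theta}$. Hence $x_{\pm\theta}$ are approximately differentiable almost everywhere, with

$$(A.2)\qquad\dim\ker dx_\theta\ge m^-,\qquad\dim\ker dx_{-\theta}\ge m^+ .$$

For almost every $u$, this holds simultaneously for a countable dense set of directions $\theta$. Fix such a $u$. The map $j_u$ is a smooth function of $k$ affinely independent points $x_\theta(u)$, so it too is approximately differentiable in $u$. Let $M(z)$ be the approximate differential of $u\mapsto j_u(z)$. It is an $s\times s$ matrix, affine in $z$, with $M(0)=I$.

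The $\mathbb R^s$-component of $x_\theta(u)$ is $j_u(z_\theta(u))$. By the chain rule,

$$\ker dx_\theta\subseteq\ker M(z_\theta(u)).$$

On the line $\mathbb R\theta$, the nonzero polynomial $\det M$ has degree at most $s$. By (A.2), it has zeros of orders at least $m^-$ and $m^+$ at the two boundary points of $B_u$. Since $m^++m^-=s$, it has no other complex zeros.

This holds on a dense set of lines through the origin. So the square-free part of $\det M$ has degree two and vanishes on the boundary of $B_u$. Hence $B_u$ is an ellipsoid for almost every $u$. By continuity, so is $B_0$. $\square$

*Proof of Proposition 2.2.* Choose $y$ so that $(x,y)$ is regular. Use the coordinates above for $L=x\vee y$, with the origin at $(x+y)/2$ and $\theta$ directed towards $x$.

Every supporting functional of $\mathcal W_\theta$ extends to one of $\mathcal W$, because the slice meets the interior. So $\dim x^\triangle\ge\nu(x)$, and similarly for $y$. Lemma A.1 gives

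$$\dim(x^\triangle)^\perp+\dim(y^\triangle)^\perp\le2N-s-4=s+2k-2 .$$

On the other hand, consider the pairs $(x',y')=(x_{\theta_1}(u),x_{\theta_2}(u))$ with $(u,\theta_1,\theta_2)$ near $(0,\theta,-\theta)$. They form a topological manifold of dimension $s+2k-4$. The map

$$(x',y')\longmapsto\big(v(y,x'),\,v(x,y')\big)\in T_y\times T_x$$

is continuous and injective. Hence $\dim\hat T_x+\dim\hat T_y\ge s+2k-2$.

Since $\hat T_x\subseteq(x^\triangle)^\perp$ and $\hat T_y\subseteq(y^\triangle)^\perp$, both inclusions are equalities. $\square$
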